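# Estimating the $k$-Means Cost with Fewer Samples Than Clusters in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal $k$-means or $k$-median cost of a distribution measures how well $k$ prototypes can summarize it. In general metric spaces, known estimators of this number first learn $k$ centers, which takes $\Omega(k)$ samples. The known lower bound for estimation, inherited from support size testing, is smaller by a logarithmic factor. We show that this lower bound is tight. In every metric space of diameter one, $O(k/(\varepsilon\log k))$ samples determine the optimal cost up to a constant factor and an additive $O(\varepsilon)$, for all $\varepsilon\ge k^{-1/10}$. The guarantee is for exactly $k$ centers and does not depend on the dimension. The sample size is optimal in both $k$ and $\varepsilon$, and a factor larger than one is unavoidable in this generality. Without any bound on the diameter, the same number of samples gives a multiplicative estimate of the trimmed cost.

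## 1 Introduction

Clustering with a very large number $k$ of centers underlies vector quantization, codebook learning, and data summarization. In these applications, one often wants to know how good the best $k$ centers would be before collecting enough data to find them.

The standard approach is to cluster a sample and evaluate the result (Mishra et al., 2001; Meyerson et al., 2004; Czumaj & Sohler, 2007; Ben-David, 2007). This cannot work with $o(k)$ samples. If the distribution is uniform on $k$ well-separated points, such a sample misses almost all of them.

For the *uniform* metric, where all distances are one, estimation is nevertheless easier than learning. There, the optimal cost is the mass outside the $k$ heaviest points, and $\Theta(k/\log k)$ samples are necessary and sufficient to distinguish cost zero from constant cost (Valiant & Valiant, 2011; Wu & Yang, 2019; Ferreira Pinto & Harms, 2025). These methods count repeated observations.

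Extending them to other metrics meets two obstacles. First, observations need not repeat, and there is no known partition into clusters whose occurrences could be counted. Second, clusters at different distance scales compete for the same $k$ centers, so the cost is not determined by any single scale. To our knowledge, it has been open whether $o(k)$ samples give any constant-factor estimate in general metric spaces, or even in Euclidean space of arbitrary dimension.

**Contributions** We determine the sample complexity of constant-factor estimation for every fixed power $z\ge1$ of the distance. This includes $k$-median ($z=1$) and $k$-means ($z=2$). Concretely,

1. we give an explicit estimator that uses $O(k/(\varepsilon\log k))$ samples and their pairwise distances. It approximates the optimal cost with $k$ centers up to a constant factor and an additive $O(\varepsilon)$, in every metric space of diameter one (Theorem 5).
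2. We remove both the diameter bound and the additive error, at the price of trimming an $O(\varepsilon)$ fraction of the distribution (Theorem 6).
3. We verify that the sample size is optimal for every constant factor, and that no factor below $2^z$ is attainable in this model (Proposition 7).

*In summary, the quality of the best $k$-clustering can be estimated from a sample that misses almost every cluster, whatever the geometry of the data.*

### 1.1 Related work

**Clustering from samples** Besides the works above, minimax rates for learning Euclidean centers are studied by Bartlett et al. (1998) and Biau et al. (2008). The recent preprint arXiv:2612.45100 also treats the additive error of estimating the optimal cost in $\mathbb R^d$. Alon et al. (2003) test with $O(k/\varepsilon)$ samples whether a metric space splits into $k$ clusters of a given diameter, up to a factor of two. Blais et al. (2021) prove lower bounds for testing Euclidean clusterability.

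**Estimating without learning** Goldreich et al. (1998) ask when testing is cheaper than learning, and Kong & Valiant (2018) study the analogous question for the risk of linear prediction. The closest results to ours concern support size testing, which is the uniform-metric case of distinguishing cost zero from cost above $\varepsilon$. Ferreira Pinto & Harms (2025) solve it with $O(k\log(1/\varepsilon)/(\varepsilon\log k))$ samples, and Wang (2026) settles its sample complexity. Our weights extend the Poisson smoothing that Orlitsky et al. (2016) applied to the estimator of Good & Toulmin (1956).

**Facility location** We use the radii of Mettu & Plaxton (2003), extended to powers of the distance by Gehweiler et al. (2014). Their sum approximates the facility location cost (Bădoiu et al., 2005). We pass from facility location to exactly $k$ centers by the Lagrangian method of Jain & Vazirani (2001). Radius-based algorithms that preserve the Lagrange multiplier are due to Archer et al. (2003), Bhattacharya et al. (2024), and, for all $z$, Czumaj et al. (2026). These algorithms read the whole data set. Lemma 8 is a statement of the same kind for truncated radii, and we prove it directly.

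## 2 Background

**Basic notations** We write $(u)_+=\max\{u,0\}$, and $\mathrm{Poi}(\theta)$ for a Poisson variable with mean $\theta$.

**Metric spaces** Let $(\mathcal X,d)$ be a metric space and $\mu$ a probability distribution with finite support $S\subseteq\mathcal X$. None of our bounds depends on $|S|$. Let $B(x,r)=\{y\in S: d(x,y)\le r\}$. We fix $z\ge1$ and write $D(x,y)=d(x,y)^z$ and $D(x,C)=\min_{c\in C}D(x,c)$.

Appendix A states the published results that we use.

### 2.1 Estimating the clustering cost

Define
$$
\mathrm{cost}(C)=\mathbb E_{x\sim\mu}D(x,C),\qquad \mathrm{Opt}_k=\inf_{C\subseteq\mathcal X,\ 1\le|C|\le k}\mathrm{cost}(C).
$$
An estimator draws independent samples from $\mu$ and sees their pairwise distances. Except in Section 3.4, the diameter of $\mathcal X$ is at most one. A number $V$ is an *$(\alpha,\varepsilon)$-estimate* if
$$
V\le \mathrm{Opt}_k\le\alpha\,(V+\varepsilon).
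$$

**Radii** For $x\in S$ and $s\ge0$, let
$$
\psi_x(s)=\mathbb E_{y\sim\mu}\,(s-D(x,y))_+ .
$$
For a *price* $\lambda\ge0$, let $a_x(\lambda)$ be the solution of $\psi_x(a)=\lambda$. The *radius* of $x$ is $r_x=a_x(\lambda)^{1/z}$. The following properties are standard.

**Lemma 1.** *The function $a_x$ is well defined, continuous, increasing, and concave, with $a_x(0)=0$. For a fixed price, $r_w\le r_x+d(x,w)$ for all $x,w\in S$.*

## 3 A sample-optimal estimator for the clustering cost

We first express $\mathrm{Opt}_k$, up to a constant factor, through average radii. We then rewrite these averages as Poisson probabilities and extrapolate them from a small sample. All proofs are in Appendix B.

### 3.1 From radii to exactly $k$ centers

A point that is too rare to be sampled may still affect the radii of much of the distribution. To prevent this, we fix a nonempty set $A\subseteq S$ of *anchors* and truncate $a_x$ at
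$$
\ell_x=\big(d(x,A)/2\big)^z\le 1/2 .
$$
Define
$$
\Phi(\lambda)=\mathbb E_{x\sim\mu}\min\{a_x(\lambda),\ell_x\},\qquad G=\max_{\lambda\ge0}\big(\Phi(\lambda)-k\lambda\big).
$$
By Lemma 1, $\Phi$ is continuous, concave, and nondecreasing, with $\Phi(0)=0$ and $\Phi\le1/2$. Hence $G\ge0$, and the maximum is attained at some $\lambda^*\le1/(2k)$.

**Proposition 2.** *Let $\Gamma=3(18z)^z$. For every nonempty $A\subseteq S$,*
$$
2^{-z}G\le\mathrm{Opt}_k\le3^z\Gamma\, G+|A|/k .
$$

It therefore suffices to estimate $G$. A constant-factor estimate of $\Phi$ is not enough, because $\Phi(\lambda)$ and $k\lambda$ may almost cancel. At the price $2^j\varepsilon/k$, we need relative accuracy about $2^{-j}$.

### 3.2 Randomizing the price

For $j=1,\dots,J$, where $J=\lceil\log_2(1/\varepsilon)\rceil$, let
$$
\lambda_j=2^j\varepsilon/k,\qquad L_j=3j,\qquad \Phi_j=\mathbb E\,\Phi(\lambda_jW_j),
$$
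where $W_j$ is the average of $L_j$ independent standard exponential variables. Although $W_j$ fluctuates by much more than $2^{-j}$, its mean is exactly one, and this preserves the cancellation.

**Lemma 3.** *We have $\;G/8-2\varepsilon\le\max_{j\le J}(\Phi_j-k\lambda_j)\le G$.*

Next, write the truncated radius as an integral of threshold tests,
$$
\min\{a_x(\lambda),\ell_x\}=\int_0^{\ell_x}\mathbf 1[\psi_x(s)<\lambda]\,ds .
$$
Qian et al. (2026) use a discretized form of this representation to compute radii by message passing. Let $H_L(\theta)=\Pr[\mathrm{Poi}(\theta)<L]$. Since $\Pr[L_jW_j>\theta]=H_{L_j}(\theta)$, we obtain
$$
\Phi_j=\mathbb E_{x\sim\mu}\int_0^{\ell_x}H_{L_j}\!\left(\frac{L_j}{\lambda_j}\,\psi_x(s)\right)ds. \tag{1}
$$

### 3.3 Extrapolating from a small sample

Draw $\mathrm{Poi}(n)$ samples $y$ and give each an independent uniform offset $u\in[0,1]$. For $s\le1$, the number of samples with $D(x,y)+u\le s$ has law $\mathrm{Poi}(n\psi_x(s))$. Thus (1) could be estimated directly with $n=L_j/\lambda_j$. We use a sample that is $t$ times smaller and reweight the counts.

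For $t=1$, let $h_{L,1}(i)=\mathbf 1[i<L]$. For $t\ge2$, let $Z\sim\mathrm{Poi}(24L)$ and
$$
h_{L,t}(i)=\sum_{q=0}^{\min\{i,L-1\}}\binom iq\,t^q(1-t)^{i-q}\,\Pr[Z\ge i-q+4L].
$$

**Lemma 4.** *Let $L\ge1$ be an integer, and let $t=1$ or $t\ge2$. Then $|h_{L,t}(i)|\le e^{48Lt}$ for all $i$. Moreover, for all $\theta\ge0$,*
$$
\big|\mathbb E\,h_{L,t}(\mathrm{Poi}(\theta/t))-H_L(\theta)\big|\le 8^{-L}\,(1+\theta/L)^{-2}.
$$

The decay in $\theta$ makes the bias small *relative to* $\Phi(\lambda_j)$. This avoids a factor $\log(1/\varepsilon)$ in the sample size. The complete estimator is as follows.

> **EstimateCost**$(k,\varepsilon)$
>
> 1. Let $A$ consist of $n_0=\lceil\varepsilon k/\ln k\rceil$ samples.
> 2. **for** $j=1,\dots,J$ **do** steps 3–6.
> 3. Set $t_j=\ln k/(400L_j)$. If $t_j<2$, reset $t_j=1$. Set $n_j=L_j/(\lambda_jt_j)$.
> 4. Draw $\mathrm{Poi}(n_j)$ fresh samples $x_i$ with independent uniform offsets $u_i\in[0,1]$.
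> 5. Let $N_i(s)=|\{i'\ne i: D(x_i,x_{i'})+u_{i'}\le s\}|$.
> 6. Let $\widehat\Phi_j=\frac1{n_j}\sum_i\int_0^{\ell_{x_i}}h_{L_j,t_j}(N_i(s))\,ds$.
> 7. Let $\widehat G=\max_j(\widehat\Phi_j-k\lambda_j)$.
> 8. **return** $V=2^{-z-1}(\widehat G-2\varepsilon)_+$.

If step 4 requests more than $2\sum_{j\ge1}n_j$ samples in total, the estimator stops and returns zero. Each integrand in step 6 is a step function, so the computation only needs to sort the shifted distances from each sample.

**Theorem 5.** *There is an absolute constant $k_0$ such that the following holds for all $k\ge k_0$, $z\ge1$, and $k^{-1/10}\le\varepsilon\le1/2$. In every metric space of diameter at most one and for every $\mu$, EstimateCost draws*
$$
O\!\left(\frac{k}{\varepsilon\log k}\right)
$$
*samples. With probability at least $1-k^{-1/5}$, it returns an $(\alpha_z,\varepsilon)$-estimate, where $\alpha_z=192\,(108z)^z$.*

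For the uniform metric, $\mathrm{Opt}_k$ is the total variation distance to having support size $k$. In that special case, Theorem 5 gives a tolerant support size tester, with a constant ratio between the two distances, at the sample size of intolerant testing.

### 3.4 Removing the bound on the diameter

In an unbounded space, a point of negligible mass can dominate the cost, so some mass must be ignored. Define the *trimmed cost*
$$
\mathrm{Opt}_k^{\eta}=\inf\Big\{\sum_{x\in S\setminus O}\mu(x)D(x,C)\ :\ 1\le|C|\le k,\ \mu(O)\le\eta\Big\}.
$$

**Theorem 6.** *Let $\beta_z=2^{z+2}\alpha_z$, let $k$ exceed an absolute constant, and let $k^{-1/10}\le\varepsilon\le1/2$. There is an estimator that draws $O(k/(\varepsilon\log k))$ samples and, in every metric space and for every $\mu$, returns with probability at least $2/3$ a number $V$ such that*
$$
\mathrm{Opt}_k^{\beta_z\varepsilon}/\beta_z\ \le\ V\ \le\ \mathrm{Opt}_k^{\varepsilon}.
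$$

This estimator needs no prior knowledge of the scale of the distances.

### 3.5 Optimality

Both lower bounds follow from standard constructions.

**Proposition 7.** *Consider estimators that succeed with probability at least $2/3$.*

1. *For $\alpha\ge1$ and $\varepsilon\le1/(4\alpha)$, an $(\alpha,\varepsilon)$-estimate requires $\Omega(k/(\alpha\varepsilon\log k))$ samples. The same holds for the guarantee of Theorem 6 with $\alpha$ in place of $\beta_z$.*
2. *If $\alpha(2^{-z}+\varepsilon)<1$, no number of samples gives an $(\alpha,\varepsilon)$-estimate in all metric spaces.*

Hence, for every fixed $\alpha\ge\alpha_z$ and $k^{-1/10}\le\varepsilon\le1/(4\alpha)$, the sample complexity is $\Theta(k/(\varepsilon\log k))$.

## 4 Limitations and future directions

Our constants are large and have not been optimized, so the result is an asymptotic one. In particular, we do not determine the best factor attainable with $o(k)$ samples, which lies between $2^z$ and $\alpha_z$. The variance analysis also does not cover $\varepsilon<k^{-1/10}$.

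*Looking forward*, it would be useful to find the best factor in Euclidean space, and to treat dissimilarities without a triangle inequality, such as Bregman divergences.

## 5 Conclusion

We showed that estimating the optimal $k$-means or $k$-median cost up to a constant factor has sample complexity $\Theta(k/(\varepsilon\log k))$ in general metric spaces. The estimator never constructs a clustering. It averages local radii, which it extrapolates from neighbor counts. *Overall, once a constant factor is allowed, no metric is statistically harder than the uniform one.*

## A Extended background

**Poisson processes** Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. We use two results from Last & Penrose (2017). The *Mecke equation* states that, for bounded $f$,
$$
\mathbb E\sum_{\xi\in\Pi}f(\xi,\Pi\setminus\{\xi\})=\int\mathbb E f(\xi,\Pi)\,\Lambda(d\xi).
$$
The *Poincaré inequality* states that, for square-integrable $F$,
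$$
\operatorname{Var}F(\Pi)\le\int\mathbb E\big(F(\Pi\cup\{\xi\})-F(\Pi)\big)^2\,\Lambda(d\xi).
$$

**Support size** Consider distributions on $\{1,\dots,N\}$ whose nonzero masses are at least $1/N$. Distinguishing support size at most $N/4$ from support size at least $3N/4$, with probability $2/3$, requires $\Omega(N/\log N)$ samples. This is due to Wu & Yang (2019), in the form stated by Blais et al. (2021, Theorem 2.4).

## B Missing proofs

### B.1 The radii determine the cost

*Proof of Lemma 1.* The function $\psi_x$ is continuous and convex, and $\psi_x(0)=0$. It is strictly increasing and unbounded because $y=x$ contributes $\mu(x)s$. Its inverse therefore has the stated properties.

Let $\delta=d(x,w)$. If $d(x,y)\le r_x$, convexity of $u\mapsto u^z$ gives
$$
(r_x+\delta)^z-D(w,y)\ge(r_x+\delta)^z-(d(x,y)+\delta)^z\ge r_x^z-D(x,y).
$$
Hence $\psi_w((r_x+\delta)^z)\ge\lambda$, so $r_w\le r_x+\delta$. ∎

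In the next lemma, it is essential that the coefficient of $\lambda|C|$ is exactly one.

**Lemma 8.** *For every $\lambda\ge0$, there is $C\subseteq S$ with $\lambda|C|+\mathrm{cost}(C\cup A)/\Gamma\le\Phi(\lambda)$.*

*Proof.* For $\lambda=0$, take $C=S$. Let $\lambda>0$, write $a_x=a_x(\lambda)$, and set $\kappa=17z$. Scan $S$ in nondecreasing order of radius. *Select* $x$ if its distance to $A$ and to every previously selected point exceeds $\kappa r_x$. Right after $x$ is scanned, there is a point $b(x)$ with $d(x,b(x))\le\kappa r_x$ that is an anchor or is already selected. In the latter case, $r_{b(x)}\le r_x$.

**The neighborhood of a selected point.** Fix a selected point $c$. Write $r=r_c$, $B_i=B(c,ir)$, and $m=\mu(B_5)$. The definition of $r$ gives
$$
\lambda\le\mu(B_1)\,r^z. \tag{2}
$$
We claim that every $w\in B_5$ satisfies
$$
\tfrac23r^z\le a_w\le\ell_w. \tag{3}
$$
For the upper bound, Lemma 1 gives $r_w\le6r$, while $d(w,A)>(\kappa-5)r\ge12r$. For the lower bound, we may assume $r_w<r$. Then $w$ was scanned before $c$, so $\kappa r<d(c,b(w))\le5r+\kappa r_w$. By Bernoulli's inequality, $a_w\ge(1-5/\kappa)^zr^z\ge\frac{12}{17}r^z$.

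**The neighborhood pays for one center.** Let $K(y)=\sum_{w\in B_5}\mu(w)D(y,w)$, and let $c'$ minimize $K$ over $B_1$. We show that
$$
\sigma:=\sum_{w\in B_5}\mu(w)a_w\ \ge\ \lambda+\frac{K(c')}{9\cdot6^z}. \tag{4}
$$

Suppose first that $m\ge3\mu(B_1)$. By (2) and (3), $\sigma\ge\frac23mr^z\ge\lambda+\frac13mr^z$. Since $K(c')\le K(c)\le5^zmr^z$, inequality (4) follows.

Now suppose that $m<3\mu(B_1)$. For $y\in B_2$, Lemma 1 gives $r_y\le3r$, so $B(y,r_y)\subseteq B_5$. The equation $\psi_y(a_y)=\lambda$ can thus be written as
$$
a_y=\frac\lambda m+\frac1m\sum_{w\in B_5}\mu(w)\min\{a_y,D(y,w)\}.
$$
For $y\in B_5\setminus B_2$, (2) and (3) give $a_y\ge2\lambda/(3m)$. Summing over $y\in B_5$ with weights $\mu(y)$ yields
$$
\sigma\ge\lambda+R-\frac{\lambda\,\mu(B_5\setminus B_2)}{3m},\qquad R=\frac1m\sum_{y\in B_1}\sum_{w\in B_5}\mu(y)\mu(w)\min\{a_y,D(y,w)\}.
$$
If $y\in B_1$ and $w\notin B_2$, the minimum is at least $\frac23r^z$. Together with (2), this gives $R\ge2\lambda\mu(B_5\setminus B_2)/(3m)$, and hence $\sigma\ge\lambda+R/2$.

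For all $y\in B_1$ and $w\in B_5$, we have $D(y,w)\le6^zr^z$, so the minimum is at least $\frac236^{-z}D(y,w)$. Therefore
$$
R\ge\tfrac23\,6^{-z}\,\frac{\mu(B_1)}m\,K(c')\ge\tfrac29\,6^{-z}K(c'),
$$
which proves (4).

**Summing up.** Let $C$ consist of the points $c'$. The balls $B(c,5r_c)$ of the selected points are disjoint because $\kappa\ge10$. By (3), no radius in these balls is truncated. By (4) and $\Gamma\ge9\cdot6^z$, each ball contributes to $\Phi(\lambda)$ at least $\lambda$ plus $1/\Gamma$ times its contribution to $\mathrm{cost}(C\cup A)$.

Every other point $x$ satisfies both $d(x,C\cup A)\le(\kappa+1)r_x$ and $D(x,A)=2^z\ell_x$. Hence $D(x,C\cup A)\le\Gamma\min\{a_x,\ell_x\}$. Adding all contributions proves the lemma. ∎

*Proof of Proposition 2.* **Lower bound.** Take any set of at most $k$ centers. Let $Y\subseteq S$ be a nonempty cluster, with center $c$ and cost $K=\sum_{y\in Y}\mu(y)D(y,c)$. For $x\in Y$,
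$$
\lambda\ge\sum_{y\in Y}\mu(y)\big(a_x-D(x,y)\big)\ge\mu(Y)a_x-2^{z-1}\big(\mu(Y)D(x,c)+K\big).
$$
Averaging over $x\in Y$ with weights $\mu(x)/\mu(Y)$ gives $\sum_{x\in Y}\mu(x)a_x\le\lambda+2^zK$. Summing over the clusters shows $\Phi(\lambda)\le k\lambda+2^z\mathrm{Opt}_k$.

**Upper bound.** Consider the finite linear program that minimizes $\mathbb E\,\mathrm{cost}(C\cup A)$ over distributions on subsets $C\subseteq S$ with $\mathbb E|C|\le k$. By duality and Lemma 8, its value is
$$
\max_{\lambda\ge0}\min_{C\subseteq S}\big(\mathrm{cost}(C\cup A)+\Gamma\lambda(|C|-k)\big)\le\Gamma G.
$$
A basic optimal solution uses at most two sets. After adding $A$ to both, we have sets $C_1,C_2$ of sizes $k_1\le k_2$ and a weight $p\in[0,1]$ with
$$
pk_1+(1-p)k_2\le k':=k+|A|,\qquad p\,\mathrm{cost}(C_1)+(1-p)\,\mathrm{cost}(C_2)\le\Gamma G.
$$
We show that $\mathrm{Opt}_{k'}\le3^z\Gamma G$. If $k_2\le k'$, take the cheaper set. If $p\ge1/2$, take $C_1$.

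Otherwise, we round as in Jain & Vazirani (2001). Choose $P\subseteq C_2$ of size $k_1$ that contains a nearest point of $C_2$ for every point of $C_1$. Then $d(x,P)\le2d(x,C_1)+d(x,C_2)$ for all $x$. Add a uniformly random subset of $C_2\setminus P$ of size $k'-k_1$. Each point of $C_2$ is omitted with probability at most $(k_2-k')/(k_2-k_1)\le p$. The expected cost is thus at most
$$
\mathrm{cost}(C_2)+3^{z-1}p\,\big(2\,\mathrm{cost}(C_1)+\mathrm{cost}(C_2)\big)\le3^z\Gamma G,
$$
where we used $1+3^{z-1}p\le3^z(1-p)$ for $p<1/2$.

Finally, keep only the $k$ centers that serve the most mass. This reassigns mass at most $|A|/k'$, at cost at most one per unit. ∎

### B.2 Analysis of the random price

*Proof of Lemma 3.* Let $g(\lambda)=\Phi(\lambda)-k\lambda$. Since $\mathbb EW_j=1$, we have $\Phi_j-k\lambda_j=\mathbb E\,g(\lambda_jW_j)\le G$.

If $G=0$, the lower bound follows from $\Phi_1-k\lambda_1\ge-2\varepsilon$. So assume $G>0$, which implies $\lambda^*>0$. Concavity of $g$ on $[0,\lambda^*]$ and monotonicity of $\Phi$ give
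$$
g(\lambda)\ge G\min\{1,\lambda/\lambda^*\}-k(\lambda-\lambda^*)_+ . \tag{5}
$$
Moreover,
$$
\mathbb E(W_j-2)_+\le\mathbb E\,e^{L_j(W_j-2)/2}=(2/e)^{3j}\le2^{-j}.
$$
Let $j\ge1$ be the smallest index with $\lambda_j>\lambda^*/4$. Since $\lambda_J\ge1/k$, we have $j\le J$. For the first term of (5),
$$
\mathbb E\min\{1,\lambda_jW_j/\lambda^*\}\ge\tfrac14\,\mathbb E\big[W_j-(W_j-2)_+\big]\ge\tfrac18.
$$
For the second term, if $j=1$, then $k\,\mathbb E(\lambda_1W_1-\lambda^*)_+\le k\lambda_1=2\varepsilon$. If $j>1$, then $\lambda^*\ge2\lambda_j$, so
$$
k\,\mathbb E(\lambda_jW_j-\lambda^*)_+\le k\lambda_j\,\mathbb E(W_j-2)_+\le\varepsilon.
$$
Taking expectations in (5) completes the proof. ∎

### B.3 Analysis of the extrapolation weights

*Proof of Lemma 4.* The case $t=1$ is immediate, so let $t\ge2$ and write $\rho=24L$. Since $q<4L$ in every summand,
$$
|h_{L,t}(i)|\le(2t)^i\Pr[Z\ge i]\le\mathbb E(2t)^Z\le e^{2t\rho}=e^{48Lt}.
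$$

**Reduction to one function.** Define the entire function
$$
f(s)=\sum_{i\ge0}\frac{(-s)^i}{i!}\Pr[Z\ge i+4L].
$$
With $s=(1-1/t)\theta\ge\theta/2$, rearranging absolutely convergent sums gives
$$
\mathbb E\,h_{L,t}(\mathrm{Poi}(\theta/t))-H_L(\theta)=e^{-\theta/t}\,\big(f(s)-e^{-s}\big)\sum_{q<L}\frac{\theta^q}{q!}. \tag{6}
$$

**The function $f$ is close to $e^{-s}$.** Differentiating term by term,
$$
f(s)+f'(s)=e^{-\rho}\sum_{i\ge0}\frac{(-s)^i\rho^{i+4L}}{i!\,(i+4L)!}.
$$
This is the coefficient of $\omega^{4L}$ in the Laurent series of $e^{-\rho}\exp(\rho\omega-s/\omega)$. Consider the circle $|\omega|=R$ with $R=\sqrt{1/4+s/\rho}$. On it, the real part of $\rho\omega-s/\omega$ is at most $\rho R-s/R=\rho/(4R)\le\rho/2$. Cauchy's estimate gives, for all $s\ge0$,
$$
|f(s)+f'(s)|\le e^{-\rho/2}R^{-4L}=16^Le^{-12L}\Big(1+\frac s{6L}\Big)^{-2L}=:\varphi(s).
$$
Also, $1-f(0)=\Pr[Z<4L]\le16^L\,\mathbb E2^{-Z}=\varphi(0)$. Since $(\ln\varphi)'\ge-1/3$, we have $\varphi(u)\le\varphi(s)e^{(s-u)/3}$ for $0\le u\le s$. Hence
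$$
|f(s)-e^{-s}|=\Big|(f(0)-1)e^{-s}+\int_0^se^{u-s}\big(f(u)+f'(u)\big)\,du\Big|\le3\varphi(s).
$$

**Combining the bounds.** We have
$$
\sum_{q<L}\frac{\theta^q}{q!}\le(1+\theta/L)^{L-1}\sum_{q<L}\frac{L^q}{q!}\le e^L(1+\theta/L)^{L-1}.
$$
Since $s\ge\theta/2$ and $2L\ge L+1$, we also have
$$
\varphi(s)\le16^Le^{-12L}\,12^{L+1}(1+\theta/L)^{-L-1}.
$$
So the absolute value of (6) is at most $36\,(192e^{-11})^L(1+\theta/L)^{-2}$. The claim follows from $36\cdot192\,e^{-11}<1/8$. ∎

### B.4 Analysis of EstimateCost

*Proof of Theorem 5.* **Sample size.** In both cases of step 3, $t_j\ge\ln k/(800L_j)$. Hence
$$
\sum_{j=1}^Jn_j\le\frac{7200\,k}{\varepsilon\ln k}\sum_{j\ge1}\frac{j^2}{2^j}=O\!\left(\frac k{\varepsilon\log k}\right),
$$
and $n_0$ obeys the same bound. From $1\le t_j\le\ln k$ and $2^J\le2/\varepsilon$, we also get
$$
k/\ln k\le n_j\le2k/\varepsilon\qquad(1\le j\le J). \tag{7}
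$$
By Chebyshev's inequality, the estimator stops early with probability at most $(\ln k)/k$. We analyze it without this stopping rule and add that probability at the end.

**Bias.** Fix $A$ and $j$. The pairs $(x_i,u_i)$ form a Poisson process on $S\times[0,1]$ with intensity $n_j\,\mu\otimes du$. By the Mecke equation,
$$
\mathbb E[\widehat\Phi_j\mid A]=\mathbb E_{x\sim\mu}\int_0^{\ell_x}\mathbb E\,h_{L_j,t_j}\big(\mathrm{Poi}(n_j\psi_x(s))\big)\,ds.
$$
Compare this with (1), applying Lemma 4 with $\theta=L_j\psi_x(s)/\lambda_j$. We obtain
$$
\big|\mathbb E[\widehat\Phi_j\mid A]-\Phi_j\big|\le8^{-3j}\,\mathbb E_{x\sim\mu}\int_0^{\ell_x}\big(1+\psi_x(s)/\lambda_j\big)^{-2}ds.
$$
Let $a=a_x(\lambda_j)$. By convexity, $\psi_x(s)/\lambda_j\ge s/a$ for $s\ge a$. The integral is therefore at most $\min\{\ell_x,2a\}$. Since $\Phi(\lambda_j)\le G+2^j\varepsilon$, we conclude that
$$
\big|\mathbb E[\widehat\Phi_j\mid A]-\Phi_j\big|\le2\cdot8^{-3j}\,\Phi(\lambda_j)\le G/16+\varepsilon. \tag{8}
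$$

**Variance.** All weights are bounded in absolute value by $M=k^{0.12}$. This follows from Lemma 4 if $t_j\ge2$, and is trivial if $t_j=1$.

Add a point $(y,u)$ to the process. This creates one new summand of $\widehat\Phi_j$, of absolute value at most $M/n_j$. It changes each existing summand by at most $2M\ell_{x_i}/n_j\le M/n_j$. The summand of $x_i$ can change only if $d(x_i,y)<d(x_i,A)/2$. By the triangle inequality, this implies $d(x_i,y)<d(y,A)$. Let
$$
\pi(y)=\mu\{x: d(x,y)<d(y,A)\}.
$$
The number of changed summands is then at most a $\mathrm{Poi}(n_j\pi(y))$ variable. Since $\mathbb E(1+\mathrm{Poi}(\theta))^2\le3(1+\theta^2)$, the Poincaré inequality gives
$$
\operatorname{Var}(\widehat\Phi_j\mid A)\le3M^2\Big(\frac1{n_j}+n_j\,\mathbb E_{y\sim\mu}\pi(y)^2\Big).
$$

Now average over $A$. For fixed $y$, the quantity $\mathbb E_A\pi(y)^2$ is the probability that two fresh samples are both strictly closer to $y$ than all $n_0$ anchor samples. Among $n_0+2$ samples, at most one pair is strictly closer than all the others. By exchangeability,
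$$
\mathbb E_A\pi(y)^2\le\binom{n_0+2}2^{-1}\le 2/n_0^2.
$$
With (7), this yields
$$
\mathbb E_A\operatorname{Var}(\widehat\Phi_j\mid A)\le15\,k^{-0.76}\,\varepsilon^{-3}\ln^2k.
$$
Apply Chebyshev's inequality conditionally on $A$, and use $\varepsilon^{-5}\le k^{1/2}$. The probability that some $\widehat\Phi_j$ deviates from its conditional mean by more than $\varepsilon$ is at most $15Jk^{-0.26}\ln^2k$. Since $J=O(\log k)$, the total failure probability is at most $k^{-1/5}$ for $k\ge k_0$.

**Approximation guarantee.** Outside the failure event, (8) gives $|\widehat\Phi_j-\Phi_j|\le G/16+2\varepsilon$ for all $j$. By Lemma 3,
$$
G/16-4\varepsilon\le\widehat G\le2G+2\varepsilon.
$$
The right inequality and Proposition 2 give $V\le2^{-z}G\le\mathrm{Opt}_k$. The left inequality gives $G\le2^{z+5}V+96\varepsilon$. Since $|A|\le\varepsilon k$, Proposition 2 yields
$$
\mathrm{Opt}_k\le3^z\Gamma\,(2^{z+5}V+96\varepsilon)+\varepsilon\le64\cdot6^z\,\Gamma\,(V+\varepsilon)=\alpha_z(V+\varepsilon).\qquad∎
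$$

### B.5 Unbounded metric spaces

*Proof of Theorem 6.* Write $\alpha=\alpha_z$ and $\eta=4\alpha\varepsilon$. For $r>0$, let $T(r)$ be the optimal cost with $k$ centers in the metric $\min\{1,d/r\}$. The function $T$ is nonincreasing. Moreover,
$$
r^z(T(r)-\varepsilon)\le\mathrm{Opt}_k^\varepsilon,\qquad\text{and}\qquad T(r)<\theta\ \Longrightarrow\ \mathrm{Opt}_k^\theta\le r^zT(r). \tag{9}
$$
The first statement holds because discarded points cost at most one in the truncated metric. For the second, take nearly optimal centers for $T(r)$ and discard the points at distance at least $r$ from them.

**The estimator.** Draw a pilot sample of size $\mathrm{Poi}(n)$, where $n=k/(\varepsilon\ln k)$. Stop and return zero if its size exceeds $2n$, which has probability $o(1)$. Let $\mathcal R$ consist of all numbers $2^i\delta$, where $\delta>0$ is a distance between two pilot points and $-2\le i\le J$. For large $k$, we have $|\mathcal R|\le k^3$.

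For each $r\in\mathcal R$, let $V(r)$ be the median of $41$ independent runs of EstimateCost in the metric $\min\{1,d/r\}$. The same $41$ fresh sample sets are used for every $r$. By Theorem 5 and a union bound, all $V(r)$ are $(\alpha,\varepsilon)$-estimates of $T(r)$, except with probability at most $k^3\,2^{41}k^{-21/5}=o(1)$. Return
$$
V=\max_{r\in\mathcal R}r^z\,(V(r)-\varepsilon)_+,
$$
or zero if $\mathcal R$ is empty. By (9), $V\le\mathrm{Opt}_k^\varepsilon$.

**The pilot sample contains a suitable scale.** Let $\rho_\theta$ be the least radius for which $k$ balls centered in $S$ cover mass at least $1-\theta$. Put $\rho=\rho_\eta$ and $\rho'=\rho_{\eta+\varepsilon}$. If $\rho'=0$, then $\mathrm{Opt}_k^{\beta_z\varepsilon}=0$ and we are done. Otherwise, we claim that with probability $1-o(1)$ some pilot distance $\delta$ lies in $[\rho',2\rho]$.

Take at most $k$ disjoint nonempty sets $Y_i\subseteq S$ of diameter at most $2\rho$ that cover mass at least $1-\eta$. Let $p_i=\mu(Y_i)$. Let $q_i$ be the probability that two independent samples, conditioned on lying in $Y_i$, are at distance at least $\rho'$. By averaging, one can choose a center in each $Y_i$ so that mass at most $\eta+\sum_ip_iq_i$ is at distance at least $\rho'$ from all centers. Since $S$ is finite, the minimality of $\rho'$ forces $\sum_ip_iq_i>\varepsilon$. The sets with $p_i\ge\varepsilon/(2k)$ contribute at least $\varepsilon/2$ to this sum.

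For each such set, split its pilot points at random into $\lceil np_i\rceil$ independent Poisson batches. Their common mean $\theta_i=np_i/\lceil np_i\rceil$ lies in $[1/(2\ln k),1]$. A batch consists of exactly two points at distance at least $\rho'$ with probability $e^{-\theta_i}\theta_i^2q_i/2\ge\theta_i^2q_i/6$. Over all batches, these probabilities sum to at least
$$
\sum_i np_i\theta_iq_i/6\ge k/(24\ln^2k).
$$
The batches are independent, so the claim follows.

**Approximation guarantee.** Fix such a distance $\delta$. For any $k$ centers, the points at distance less than $\delta/4$ from them can be covered by $k$ balls centered in $S$ of radius less than $\delta/2\le\rho$. These points thus have mass less than $1-\eta$, so $T(\delta/4)\ge\eta$. On the other hand, $2^J\delta\ge\rho'/\varepsilon$ gives $T(2^J\delta)\le\eta+2\varepsilon<2\eta$.

Let $r$ be the largest of the numbers $2^i\delta$, $-2\le i\le J$, with $T(r)\ge\eta$. Then $T(2r)<2\eta$, and
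$$
V(r)-\varepsilon\ge T(r)/\alpha-2\varepsilon\ge T(r)/(2\alpha).
$$
Since $2\eta\le\beta_z\varepsilon$, statement (9) gives
$$
\mathrm{Opt}_k^{\beta_z\varepsilon}\le(2r)^zT(2r)\le2^zr^zT(r)\le2^{z+1}\alpha V\le\beta_zV.\qquad∎
$$

### B.6 Lower bounds

*Proof of Proposition 7.* For the first part, let $k\ge3$, $N=4(k-1)$, and $\delta=\alpha\varepsilon$. Give $\{0,\dots,N\}$ the uniform metric. For an instance $p$ of the support size problem in Appendix A, let $\mu$ put mass $1-4\delta$ on $0$ and distribute the remaining mass according to $p$.

If $p$ has at most $N/4$ atoms, then $\mathrm{Opt}_k=0$. If it has at least $3N/4$ atoms, any $k$ centers miss at least $2k-3$ of them. Each has $\mu$-mass at least $\delta/(k-1)$, so $\mathrm{Opt}_k>\delta$ and $\mathrm{Opt}_k^\delta>0$. Under either guarantee, checking whether $V>0$ distinguishes the two cases.

By Markov's inequality, $n$ samples from $\mu$ can be simulated with at most $400\delta n$ samples from $p$, except with probability $1/100$. A constant number of repetitions restores the success probability $2/3$. Hence $\delta n=\Omega(k/\log k)$.

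For the second part, let $\mu$ be uniform on $N$ points at pairwise distance one. If these points form the whole space, then $\mathrm{Opt}_k=1-k/N$. If the space also contains a point at distance $1/2$ from all of them, then $\mathrm{Opt}_k\le2^{-z}$. The observed distances have the same law in both cases. A value $V$ that is valid for both would give $1-k/N\le\alpha(2^{-z}+\varepsilon)$, which fails for large $N$. ∎
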